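\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{The Exact Asymptotic Minimax Regret of\\ Constrained Misspecified Universal Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online learning with log-loss when the learner must be a Bayesian mixture over a smooth $d$-dimensional class $\Theta$ and the data come from a larger class $\Phi$. We prove that the minimax regret equals $\frac d2\log\frac{n}{2\pi}+\log\int_\Theta W(\theta)\,d\theta+o(1)$. Here $W(\theta)$ is the supremum of $|J|^{1/2}\exp(-\frac12\tr(KJ^{-1}))$ over the sources that project onto $\theta$, where $J$ is the expected Hessian of the loss and $K$ is the score covariance. Every asymptotically minimax sequence of priors converges to the prior proportional to $W$. The expression stated by Vituri and Feder, which rests on the Jeffreys prior, turns out to be an upper bound, and it is exact only when $W$ is proportional to that prior. Our result includes sources that project onto the boundary and sources with singular Hessian or infinite score variance. It also holds for the class of all ergodic Markov sources of a given order, with no bound on their mixing times.
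\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{universal} learner assigns probabilities to data from an unknown source, and its log-loss is compared with that of the best member of a hypothesis class $\Theta$. The difficulty of this task depends on the class $\Phi$ of sources that may generate the data.

The two classical choices of $\Phi$ are well understood for smooth $d$-dimensional models with Fisher information $I(\theta)$. In the \emph{well-specified setting} $\Phi=\Theta$, Clarke and Barron \cite{CB} showed that the minimax regret is
\begin{equation}\label{eq:cap}
C_n(\Theta)=\frac d2\log\frac{n}{2\pi e}+\log\int_\Theta|I(\theta)|^{1/2}d\theta+o(1).
\end{equation}
In the \emph{individual setting} the data are arbitrary, and the regret is larger by $d/2+o(1)$ under suitable conditions \cite{XB,TB24}. Variants of the Jeffreys prior $\pi_J\propto|I|^{1/2}$ are asymptotically optimal in the first setting, and for exponential families also in the second. For other families, Takeuchi and Barron \cite{TB24} attain the individual regret by mixing over an enlarged model.

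The \emph{misspecified setting} $\Phi\supset\Theta$ goes back to \cite{TB98} and was developed in \cite{FP,PF}. Feder and Polyanskiy \cite{FP} showed that in the Gaussian location model (GLM) an unrestricted learner attains $C_n(\Theta)+o(1)$ against all i.i.d.\ sources, while the Jeffreys mixture does not.

Vituri and Feder \cite{VF} study the \emph{constrained misspecified setting}, where the learner has to be a mixture over $\Theta$. Their main theorem for smooth models \cite[Theorem 13]{VF} states that the Jeffreys prior is minimax and that the minimax regret is
\begin{equation}\label{eq:VF}
\frac d2\log\frac{n}{2\pi}+\log\int_\Theta|I|^{1/2}d\theta
+\frac12\max_{P\in\Phi}\left(\log\frac{|J_P|}{|I|}-\tr(K_PJ_P^{-1})\right)+o(1).
\end{equation}
The matrices in the last term are evaluated at the projection of $P$. The sources are i.i.d., and the Laplace approximation is assumed to hold in the interior of $\Theta$. For Markov sources, \cite{VF} derives the upper bound $C_n(\Theta)+d/2$ from Atteson's expansion for a single source \cite{Att}.

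Our first contribution is the exact asymptotic value of the constrained regret, together with the optimal prior. The maximum in \eqref{eq:VF} has to be taken separately for each parameter, and the results have to be averaged exponentially over $\Theta$. The value obtained is at most \eqref{eq:VF}, and it is strictly smaller already for a binomial model on three letters. The lower bound holds for all priors, including discrete priors and priors that depend on $n$. The upper bound is uniform over $\Phi$. It covers sources for which the Laplace approximation fails, and it needs no second moment of the score.

Our second contribution is the same formula for the class of all ergodic Markov sources of a given order. This class contains chains that mix arbitrarily slowly, so the central limit theorem is not uniform over it. The formula replaces the Markov bound of \cite{VF} by the exact constant on compact parameter sets.

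Several ingredients are known. The expansion of the regret for one regular source and one smooth prior appears in \cite{Att,VF}, following \cite{CB,White}. Additional prior mass near the boundary is used in \cite{XB,TB24}, and we place ours by the net construction of Dudley \cite{Dud} and Bronshtein and Ivanov \cite{BI}. Our lower bound is a volume argument in the spirit of Rissanen \cite{Ris}. The main new step is a compactness lemma. It shows that a source which changes with $n$ is asymptotically no worse for the learner than the worst fixed source with the same limiting projection.

Section II defines the problem. Section III presents the results and examples, and Section IV summarizes them. The proofs are in the Appendix.

\section{Formal Problem Definition}

Logarithms are natural. We write $|\cdot|$ for the Euclidean norm of a vector and for the determinant of a matrix, and $\|\cdot\|$ for the operator norm.

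\subsection{Constrained Misspecified Setting Definition}

Let $\Theta\subset\R^d$ be compact and convex, with nonempty interior $\Theta^\circ$, and fix $\theta_0\in\Theta$. We consider two settings.

In the \emph{memoryless setting}, the hypothesis $P_\theta$ is i.i.d.\ with a positive density $p_\theta$ on an arbitrary alphabet $\mathcal Y$. The class $\Phi$ consists of i.i.d.\ sources and contains every $P_\theta$. We put $f_t(\theta)=\log\big(p_\theta(Y_t)/p_{\theta_0}(Y_t)\big)$.

In the \emph{Markov setting}, $\mathcal Y$ is finite, $m\ge1$, and the state at time $t$ is $s_t=Y_{t-m+1}^t$. The hypothesis $P_\theta$ has positive transition probabilities $p_\theta(y|s)$, which may depend on fewer than $m$ past symbols. All likelihoods are conditioned on $s_0$. The class $\Phi$ consists of \emph{all} stationary ergodic Markov sources of order $m$. Ergodic means that the states of positive probability form one communicating class, so zero transition probabilities and periodicity are allowed. We put $f_t(\theta)=\log\big(p_\theta(Y_t|s_{t-1})/p_{\theta_0}(Y_t|s_{t-1})\big)$.

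In both settings the set of \emph{projections} of a source $P$ is
\[
\Pi(P)=\arg\max_{\theta\in\Theta}\E_Pf_1(\theta).
\]
A prior $\pi$ is any probability measure on $\Theta$, and its mixture is $Q_\pi(y^n)=\int P_\theta(y^n)\,\pi(d\theta)$. The regret, the worst-case regret and the constrained minimax regret are
\[
R_n(P,\pi)=\max_{\theta\in\Theta}\E_P\log\frac{P_\theta(Y^n)}{Q_\pi(Y^n)},\qquad
\bar R_n(\pi)=\sup_{P\in\Phi}R_n(P,\pi),\qquad
R_n^*(\Theta,\Phi)=\inf_\pi\bar R_n(\pi).
\]
A sequence $\pi_n$ is \emph{asymptotically minimax} if $\bar R_n(\pi_n)-R_n^*(\Theta,\Phi)\to0$.

\subsection{Weight Function and Regularity Conditions}

If $\theta\in\Pi(P)\cap\Theta^\circ$, the score $\nabla f_t(\theta)$ has mean zero, and we define
\[
J_P(\theta)=-\E_P\nabla^2f_1(\theta),\qquad
K_P(\theta)=\lim_{n\to\infty}\frac1n\Cov_P\Big(\sum_{t=1}^n\nabla f_t(\theta)\Big).
\]
For i.i.d.\ sources $K_P$ is the covariance of a single score. Let
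\[
\omega(J,K)=|J|^{1/2}\exp\Big(-\frac12\tr(KJ^{-1})\Big)
\]
if $J$ is positive definite, and $\omega(J,K)=0$ otherwise. Put $\omega_P(\theta)=\omega(J_P(\theta),K_P(\theta))$, with $\omega_P(\theta)=0$ if the score is not square integrable. The \emph{weight function} is
\begin{equation}\label{eq:W}
W(\theta)=\sup\{\omega_P(\theta):P\in\Phi,\ \theta\in\Pi(P)\},\qquad\theta\in\Theta^\circ.
\end{equation}

We use the following conditions.
\begin{itemize}
\item[(A1)] The function $f_t$ belongs to $C^2(\Theta)$. If $H_t$ is the least number that bounds both $\|\nabla^2f_t\|$ and the Lipschitz constant of $\nabla^2f_t$, then $\sup_{P\in\Phi}\E_PH_1^2\le\Lambda^2<\infty$. Each source has $\E_P|\nabla f_1(\theta_0)|<\infty$. Distinct parameters give distinct hypotheses. On $\Theta^\circ$ we have $J_{P_\theta}(\theta)=K_{P_\theta}(\theta)=I(\theta)$, where $I$ is continuous and positive definite on $\Theta$.
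\item[(A2)] Either $\Theta$ is a polytope, or $\sup_{P\in\Phi}|\E_P\nabla f_1(\theta_0)|<\infty$.
\item[(A3)] Either $\Phi$ is convex, as a set of single-letter distributions, or every source with a projection in $\Theta^\circ$ has no other projection.
\end{itemize}
Condition (A1) implies $e^{-d/2}|I|^{1/2}\le W\le\Lambda^{d/2}$.

In the memoryless setting we always take $\Phi$ to be \emph{closed}, in the following sense. A source enters the problem only through the law of $f_1$ in the separable Banach space $C^2(\Theta)$, since
\[
R_n(P,\pi)=n\max_\theta\E_Pf_1(\theta)-\E_P\log\int\exp\Big(\sum_{t=1}^nf_t(u)\Big)\pi(du).
\]
This expression is $2n$-Lipschitz in that law for the Wasserstein-1 distance. Passing to the closure of $\Phi$ in this distance therefore changes no worst-case regret. It preserves convexity and (A2), and it preserves (A1) because $H_1$ is a lower semicontinuous function of $f_1$. Definition \eqref{eq:W} and condition (A3) refer to the closed class. On a finite alphabet, this is the usual closure in the simplex.

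\section{Constrained Universal Learning in Smooth Parametric Models}

\subsection{Memoryless Setting}

Our main result is the following.

\begin{thm}\label{thm:main}
In the memoryless setting, assume (A1)--(A3). Then $W$ is upper semicontinuous on $\Theta^\circ$, and
\begin{equation}\label{eq:main}
R_n^*(\Theta,\Phi)=\frac d2\log\frac n{2\pi}+\log\int_\Theta W(\theta)\,d\theta+o(1).
\end{equation}
Every asymptotically minimax sequence of priors converges weakly to the prior with density $W/\int W$. More generally, if $\pi_n$ converges weakly to a prior whose absolutely continuous part has density $p$, then
\begin{equation}\label{eq:anyprior}
\liminf_{n\to\infty}\Big(\bar R_n(\pi_n)-\frac d2\log\frac n{2\pi}\Big)\ge\log\esssup_{\theta}\frac{W(\theta)}{p(\theta)}.
\end{equation}
The upper bound in \eqref{eq:main} does not require (A3).
\end{thm}
\begin{IEEEproof}
See Appendices \ref{app:upper} and \ref{app:lower}.
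\end{IEEEproof}

The class of all i.i.d.\ sources is convex. For this class the theorem covers every identifiable model with positive definite Fisher information whose log-density has three bounded derivatives in $\theta$. Examples are smooth positive models on finite alphabets and the Cauchy location model. The log-likelihood need not be concave, and a source may have several projections.

To compare with \eqref{eq:VF}, let
\[
\beta(\theta)=\log\frac{W(\theta)}{|I(\theta)|^{1/2}}.
\]
The third term of \eqref{eq:VF}, taken over the sources with an interior projection, equals $\sup_\theta\beta(\theta)$.

\begin{cor}\label{cor:compare}
Under (A1)--(A3),
\[
R_n^*(\Theta,\Phi)=\frac d2\log\frac n{2\pi}+\log\int_\Theta|I|^{1/2}d\theta+\log\E_{\pi_J}e^{\beta(\theta)}+o(1).
\]
This is smaller than \eqref{eq:VF} by a positive constant unless $\beta$ is constant on $\Theta^\circ$. If $\beta$ is not constant almost everywhere, no sequence of priors converging to $\pi_J$ is asymptotically minimax.
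\end{cor}
\begin{IEEEproof}
The formula restates \eqref{eq:main}. The set $\{\beta<\sup\beta\}$ is open by upper semicontinuity, so it has positive Jeffreys measure whenever it is nonempty. The last claim follows from the uniqueness of the limiting prior.
\end{IEEEproof}

The derivation of \eqref{eq:VF} in \cite{VF} exchanges the minimum over priors with the maximum over single sources. The minimax theorem allows this exchange only for randomized sources. The Jeffreys prior equalizes the regret among the members of $\Theta$. Under misspecification the worst source varies with $\theta$, and the learner gains by moving mass to the parameters where $\beta$ is large.

For exponential families the class $\Phi$ is essentially unrestricted.

\begin{cor}\label{cor:exp}
Let $p_\theta(y)=h(y)\exp(\theta^\top T(y)-\psi(\theta))$ be a minimal exponential family, with $\Theta$ in the interior of the natural parameter space. Let $\Phi\supseteq\Theta$ be any class of i.i.d.\ sources under which $T$ is integrable. If $\Theta$ is a polytope, or if the means $\E_PT$ are bounded over $\Phi$, then
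\[
R_n^*(\Theta,\Phi)=\frac d2\log\frac n{2\pi}+\log\int_\Theta|\nabla^2\psi(\theta)|^{1/2}e^{-v(\theta)/2}d\theta+o(1).
\]
Here $v(\theta)\in[0,d]$ is the infimum of $\tr\big(\Cov_P(T)\nabla^2\psi(\theta)^{-1}\big)$ over the sources in the closure of $\Phi$ with $\E_PT=\nabla\psi(\theta)$ and finite covariance.
\end{cor}
\begin{IEEEproof}
We have $\nabla^2f_t=-\nabla^2\psi$, which is smooth, negative definite and not random. This gives (A1), and it makes every projection unique. An interior point $\theta$ is the projection of $P$ exactly when $\E_PT=\nabla\psi(\theta)$.
\end{IEEEproof}

\emph{Integer-Valued Models Example:}
Let $T(y)=y$ on a set of consecutive integers, as in the binomial, Poisson and geometric models. Let the mean $\mu$ range over $[a,b]$, let $\sigma^2(\mu)$ be the variance in the model, and let $\Phi$ contain all i.i.d.\ sources with a finite mean. Write $j=\lfloor\mu\rfloor$ and $\{\mu\}=\mu-j$. Since $(Y-j)(Y-j-1)\ge0$, the smallest variance at mean $\mu$ is $\{\mu\}(1-\{\mu\})$, attained on $\{j,j+1\}$. Hence
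\[
R_n^*(\Theta,\Phi)=\frac12\log\frac n{2\pi}+\log\int_a^b\frac1{\sigma(\mu)}\exp\Big(-\frac{\{\mu\}(1-\{\mu\})}{2\sigma^2(\mu)}\Big)d\mu+o(1).
\]
The limiting optimal prior is proportional to the integrand, and it has a corner at each integer.

For the binomial model with two trials and $\mu\in[\frac12,\frac32]$, the function $\beta$ is zero at $\mu=1$ and negative elsewhere. Thus \eqref{eq:VF} is not the minimax value, even if $\Phi$ is restricted to sources with an interior projection. For the Bernoulli model $v\equiv1$, so $R_n^*=C_n(\Theta)+o(1)$. The gap of about $0.3$ bits found numerically in \cite{VF} for this model therefore does not persist as $n\to\infty$.

\emph{GLM Demonstration:}
Condition (A2) cannot be dropped. Without it, the sources that project onto the boundary can make the regret infinite.

\begin{thm}\label{thm:glm}
Let $P_\theta=\mathcal N(\theta,I_d)$ and $\Phi=\{\mathcal N(\mu,I_d):\mu\in\R^d\}$. If $\Theta$ is a polytope, then
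\[
R_n^*(\Theta,\Phi)=\frac d2\log\frac n{2\pi e}+\log\Vol(\Theta)+o(1).
\]
If $\Theta$ is not a polytope, then $R_n^*(\Theta,\Phi)=\infty$ for every $n$.
\end{thm}
\begin{IEEEproof}
See Appendix \ref{app:glm}.
\end{IEEEproof}

In particular, the GLM formula of \cite[Theorem 16]{VF} needs a restriction of this kind. The unconstrained regret, in contrast, is $C_n(\Theta)+o(1)$ in both cases \cite{FP}.

\subsection{Markov Setting}

For sources with memory, $K_P$ is the long-run covariance of the score. With this reading the result is unchanged.

\begin{thm}\label{thm:markov}
In the Markov setting, assume (A1). Then all the conclusions of Theorem \ref{thm:main} hold.
\end{thm}
\begin{IEEEproof}
See Appendices \ref{app:upper} and \ref{app:lower}.
\end{IEEEproof}

Since the alphabet is finite, the moment bounds in (A1) and condition (A2) hold automatically. The theorem therefore makes assumptions only on the hypothesis class.

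\emph{Binary Markov Sources Example:}
Let $\Theta=[a,b]\subset(0,1)$ be the Bernoulli model, and let $m=1$. A source projects onto $\theta\in(a,b)$ exactly when $P(Y_1=1)=\theta$. Such a source is determined by $r=P(Y_0=0,Y_1=1)$, which ranges over $(0,\min(\theta,1-\theta)]$. Its autocorrelation at lag $t$ is $\lambda^t$, where $\lambda=1-r/(\theta(1-\theta))$. Thus $J_P=1/(\theta(1-\theta))$ and
\[
\frac{K_P}{J_P}=\frac{1+\lambda}{1-\lambda}=\frac{2\theta(1-\theta)}r-1\ge|1-2\theta|,
\]
with equality at the largest $r$. Theorem \ref{thm:markov} gives
\[
R_n^*(\Theta,\Phi)=\frac12\log\frac n{2\pi}+\log\int_a^b\frac{e^{-|1-2\theta|/2}}{\sqrt{\theta(1-\theta)}}\,d\theta+o(1).
\]
The limiting excess over \eqref{eq:cap} is strictly below the bound of $1/2$ nat in \cite{VF}. It approaches about $0.194$ nats as $a\to0$ and $b\to1$. The nearly alternating sources used in \cite{VF} to argue tightness all project onto $\theta=1/2$, and a single parameter does not affect the integral.

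\section{Summary}

We determined the constrained misspecified minimax regret of smooth parametric models up to $o(1)$, for general classes of i.i.d.\ sources and for all ergodic Markov sources of a given order. The weight $W$ takes the place of $|I|^{1/2}$, both in the regret and in the unique limiting prior. Under (A2), the sources that project onto the boundary require only a vanishing fraction of the prior mass. Without (A2), they can make the regret infinite. The results concern the online setting and compact convex parameter sets, and they do not give a rate for the $o(1)$ term.

\appendices

\section{Notation and Preliminary Lemmas}

The letter $C$ denotes a finite constant that does not depend on $n$ and may change from line to line. Given a source $P$ and $\theta\in\Pi(P)$, we write
\[
L_n(u)=\sum_{t=1}^n\big(f_t(u)-f_t(\theta)\big),\quad
Z_n=\frac{\nabla L_n(\theta)}{\sqrt n},\quad
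\hat J_n=-\frac{\nabla^2L_n(\theta)}n,\quad
\bar H_n=\frac1n\sum_{t=1}^nH_t.
\]
Then
\begin{equation}\label{eq:R}
R_n(P,\pi)=-\E\log\int e^{L_n(u)}\pi(du).
\end{equation}

We use the Marcinkiewicz--Zygmund inequality \cite[Section 10.3]{CT}, applied to each coordinate. It states that independent centered random vectors $D_j\in\R^d$ satisfy
\begin{equation}\label{eq:MZ}
\E\Big(\sum_j|D_j|^2\Big)^{1/2}\le C_d\,\E\Big|\sum_jD_j\Big|.
\end{equation}

In the Markov setting $f_t=f_{s_{t-1},s_t}$ depends only on a pair of consecutive states. A \emph{flow} is a distribution $\sigma$ on such pairs with equal marginals. It determines a stationary Markov source. We write $\langle\sigma,x\rangle=\sum\sigma(s,s')x(s,s')$. Every flow is a convex combination of ergodic flows on disjoint sets of states.

We also use two standard facts about finite ergodic chains \cite{Chung,MT}. First, if $\sigma$ is ergodic and $\langle\sigma,x\rangle=0$, then the Poisson equation has a solution. That is, there is a function $g$ of the state such that
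\begin{equation}\label{eq:poisson}
\xi(s,s')=x(s,s')+g(s')-g(s)\quad\text{satisfies}\quad\sum_{s'}\sigma(s,s')\xi(s,s')=0\ \text{ for all }s.
\end{equation}
The partial sums of $\xi$ then form a martingale, and $n^{-1/2}\sum_{t\le n}x(s_{t-1},s_t)$ converges to $\mathcal N(0,\langle\sigma,\xi\xi^\top\rangle)$ in law and with its second moments. Second, the $l$-step transition probability from $s$ to $s'$ tends to the period times the stationary probability of $s'$, along the values of $l$ compatible with the cyclic classes of $s$ and $s'$.

\begin{lem}\label{lem:fixed}
Fix $P\in\Phi$ and $\theta\in\Pi(P)\cap\Theta^\circ$ with $\omega_P(\theta)>0$. Let $\bar L=\E L_1$ and $U_n=\max_u\|n^{-1}\nabla^2L_n(u)-\nabla^2\bar L(u)\|$. Then
\begin{equation}\label{eq:taylor}
L_n(u)\le n\bar L(u)+\sqrt n\,Z_n^\top(u-\theta)+\frac n2U_n|u-\theta|^2\qquad(u\in\Theta),
\end{equation}
and for every $\epsilon>0$,
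\begin{equation}\label{eq:tails}
n\E(U_n-\epsilon)^++n\E(|Z_n|/\sqrt n-\epsilon)^+\to0.
\end{equation}
In particular, $\E\max_uL_n(u)=o(n)$ and $\E\|\hat J_n-J_P(\theta)\|\to0$.
\end{lem}
\begin{IEEEproof}
Inequality \eqref{eq:taylor} is Taylor's theorem for $L_n-n\bar L$.

Let $\zeta_n$ be the sum over $t\le n$ of a centered square integrable function of $f_t$, divided by $\sqrt n$. In both settings $\zeta_n$ converges in law and with its second moment, so $|\zeta_n|^2$ is uniformly integrable. Hence
\[
n\E(|\zeta_n|/\sqrt n-\epsilon)^+\le\epsilon^{-1}\E\big[|\zeta_n|^2;\,|\zeta_n|>\epsilon\sqrt n\big]\to0.
\]
This applies to $Z_n$. Using a finite $\delta$-net of $\Theta$, we can bound $U_n$ by $2\delta\Lambda+\delta|\bar H_n-\E H_1|$ plus finitely many terms of the form $|\zeta_n|/\sqrt n$. Taking $2\delta\Lambda<\epsilon$ proves \eqref{eq:tails}. The last claims follow since $\bar L\le0$ and $\E U_n\to0$.
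\end{IEEEproof}

\begin{lem}\label{lem:perturb}
In the Markov setting, let $\sigma$ be a flow, not necessarily ergodic, such that $\theta\in\Theta^\circ$ maximizes $u\mapsto\langle\sigma,f(u)\rangle$. Suppose that \eqref{eq:poisson} holds for $x=\nabla f(\theta)$ and some $g$. Then there are sources $P^\epsilon\in\Phi$ with $\Pi(P^\epsilon)=\{\theta\}$ such that, as $\epsilon\to0$,
\[
J_{P^\epsilon}(\theta)\to-\langle\sigma,\nabla^2f(\theta)\rangle,\qquad K_{P^\epsilon}(\theta)\to\langle\sigma,\xi\xi^\top\rangle.
\]
\end{lem}
\begin{IEEEproof}
Let $\rho_\theta$ be the flow of $P_\theta$, which is positive on all pairs of consecutive states. Let $P^\epsilon$ have the flow $\sigma^\epsilon=(1-\epsilon)\sigma+\epsilon\rho_\theta$. This source is ergodic. Its only projection is $\theta$, because $\Pi(P_\theta)=\{\theta\}$. The claim on $J$ follows by linearity.

We have $\langle\sigma^\epsilon,\xi\rangle=\langle\sigma^\epsilon,x\rangle=0$. Let $g_\epsilon$ solve the Poisson equation for $\xi$ and $\sigma^\epsilon$, normalized to vanish at one state. By \eqref{eq:poisson},
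\[
\sum_{s'}\sigma^\epsilon(s,s')\big(g_\epsilon(s)-g_\epsilon(s')\big)=\epsilon\sum_{s'}\rho_\theta(s,s')\xi(s,s').
\]
Take the inner product with $g_\epsilon(s)$ and sum over $s$. Since the marginals of $\sigma^\epsilon$ agree, we obtain
\[
\mathcal E:=\frac12\sum_{s,s'}\sigma^\epsilon(s,s')|g_\epsilon(s)-g_\epsilon(s')|^2\le C\epsilon\max_s|g_\epsilon(s)|.
\]
On the other hand, $\sigma^\epsilon\ge\epsilon\rho_\theta$ and the graph of states is connected, so $\mathcal E\ge c\,\epsilon\max_s|g_\epsilon(s)|^2$. Here $C$ and $c>0$ do not depend on $\epsilon$. Thus $g_\epsilon$ is bounded and $\mathcal E=O(\epsilon)$. Finally, $K_{P^\epsilon}(\theta)$ is the second moment of $\xi(s,s')+g_\epsilon(s')-g_\epsilon(s)$ under $\sigma^\epsilon$, so it has the stated limit.
\end{IEEEproof}

\section{Compactness Lemma Proofs}

For $M\ge1$, $z\in\R^d$ and a symmetric matrix $J$, define
\[
G_M(z,J)=\log\int_{|h|\le M}(2\pi)^{-d/2}e^{z^\top h-h^\top Jh/2}\,dh,\qquad
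\gamma_M(J,K)=\E\,G_M(\mathcal N(0,K),J).
\]
The function $G_M$ increases with $M$. It is convex, even and $M$-Lipschitz in $z$, and it is $M^2/2$-Lipschitz in $J$. Hence $\gamma_M$ is Lipschitz in $J$ and H\"older continuous of order $1/2$ in $K$. Restricting the integral to a cap of the unit ball gives
\begin{equation}\label{eq:G1}
G_1(z,J)\ge|z|/2-\|J\|/2-C.
\end{equation}
Monotone convergence and Gaussian integration give
\begin{equation}\label{eq:gamma}
\gamma_M(J,K)\uparrow-\log\omega(J,K)\qquad(M\to\infty),
\end{equation}
including the case $\omega=0$.

Let $n$ run through an infinite set of integers, and let $P_n\in\Phi$ and $\theta_n\in\Pi(P_n)\cap\Theta^\circ$. The variables $L_n,Z_n,\hat J_n$ now refer to the pair $(P_n,\theta_n)$. We call the sequence \emph{tame with limit $\theta$} if
\[
\theta_n\to\theta\in\Theta^\circ,\qquad\E|Z_n|=O(1),\qquad\E\max_uL_n(u)=o(n).
\]

\begin{lem}\label{lem:tame}
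Assume (A1). In either setting, a tame sequence with limit $\theta$ has a subsequence along which
\begin{equation}\label{eq:tame}
\sup_M\liminf_n\E\,G_M(Z_n,\hat J_n)\ge-\log W(\theta).
\end{equation}
\end{lem}

\begin{IEEEproof}[\textbf{Proof of Lemma \ref{lem:tame} in the memoryless setting}]
\emph{Step 1: the scores are uniformly integrable.} Let $X_{n,t}=\nabla f_t(\theta_n)$ under $P_n$, and let $X_n=X_{n,1}$. For $r\le n$, split the sample into $q=\lfloor n/r\rfloor\ge n/(2r)$ blocks of length $r$ and a remainder. Keep only the largest term of each block on the left of \eqref{eq:MZ}, and apply the Cauchy--Schwarz inequality. This gives
\[
\sqrt q\,\E\max_{t\le r}|X_{n,t}|\le\E\Big(\sum_{t\le n}|X_{n,t}|^2\Big)^{1/2}\le C\sqrt n.
\]
So $\E\max_{t\le r}|X_{n,t}|\le C_1\sqrt r$, with $C_1$ independent of $r$ and $n$. The case $r=1$ shows that $P_n(|X_n|>C_1r)\le1/r$. Considering the event that exactly one of $r$ scores exceeds $C_1r$, we find
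\[
C_1\sqrt r\ge r(1-1/r)^{r-1}\E\big[|X_n|;|X_n|>C_1r\big]\ge\frac re\,\E\big[|X_n|;|X_n|>C_1r\big]
\]
for all $n\ge r\ge2$. Each $X_n$ is integrable, so the family is uniformly integrable.

\emph{Step 2: the limiting source.} We have $\|f_1\|_{C^2}\le C(|X_n|+H_1)$, so these norms are uniformly integrable. By the Arzel\`a--Ascoli theorem, the sets on which $\|f_1\|_{C^2}$ and $H_1$ are bounded are relatively compact. Hence the laws of $f_1$ are tight. Weak convergence together with uniform integrability of the norm implies Wasserstein-1 convergence \cite[Theorem 6.9]{Vil}. Since $\Phi$ is closed, a subsequence converges to some $P\in\Phi$.

Along this subsequence, $\E_{P_n}f_1\to\E_Pf_1$ in $C^2(\Theta)$. Therefore $\theta\in\Pi(P)$ and $J_{P_n}(\theta_n)\to J:=J_P(\theta)$. By (A1), $\E\|\hat J_n-J\|\to0$. Also, $X_n$ converges in law to the score $X=\nabla f_1(\theta)$ under $P$.

\emph{Step 3: quantization.} Let $\mathcal A$ be a finite partition of $\R^d$ whose cells have positive probability and null boundary under the law of $X$. Replace each $X_{n,t}$ by its conditional mean given its cell, and let $Z_n'$ be the resulting normalized sum. The new variables are centered and i.i.d. By Steps 1 and 2, their finitely many values and probabilities converge to those of $X'=\E[X|\mathcal A]$. So $Z_n'$ converges in law to $\mathcal N(0,K')$, where $K'=\Cov(X')$, and it has bounded second moments. Conditional Jensen's inequality gives
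\[
\liminf_n\E\,G_M(Z_n,\hat J_n)\ge\lim_n\E\,G_M(Z_n',J)=\gamma_M(J,K').
\]
By \eqref{eq:gamma}, the left side of \eqref{eq:tame} is at least $-\log\omega(J,K')$. This is $+\infty$ if $J$ is singular. Otherwise, use fine grids on large cubes to choose partitions for which $X'\to X$ in probability. Fatou's lemma gives $\liminf\tr(K'J^{-1})\ge\E[X^\top J^{-1}X]$, which may be infinite. The left side of \eqref{eq:tame} is thus at least $-\log\omega_P(\theta)\ge-\log W(\theta)$.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Lemma \ref{lem:tame} in the Markov setting}]
Pass to a subsequence along which the flows $\rho_n$ of $P_n$ converge to a flow $\rho$. Write $\rho=\sum_c\alpha_c\rho^c$, where $\alpha_c>0$ and the $\rho^c$ are ergodic flows on disjoint classes of states. The probability of every finite path converges to its probability under $\rho$. Indeed, if $\rho$ is positive on all pairs of the path, the relevant transition probabilities converge. Otherwise the probability of the path tends to zero.

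Let $x_n=\nabla f(\theta_n)$ and $x=\nabla f(\theta)$. These functions of $(s,s')$ are bounded by a constant $B$, and $x_n\to x$. Write $S_b=\sum_{t\le b}x_n(s_{t-1},s_t)$ under $P_n$, and use $x$ in place of $x_n$ under $\rho$.

For a block length $b\le n$, put $q=\lfloor n/b\rfloor$ and let $\mathcal G$ be generated by $s_0,s_b,\dots,s_{qb}$. Given $\mathcal G$, the $q$ blocks and the remainder are independent, and the law of each block depends only on its two endpoints. Let $D_j$ be the sum of the scores in block $j$ minus its conditional mean.

\emph{Step 1: $\langle\rho^c,x\rangle=0$ for every $c$.} We argue for one coordinate at a time, so in this step the scores are real. The constants do not depend on $b$. Applying \eqref{eq:MZ} conditionally on $\mathcal G$, and using stationarity, we get
\[
\sqrt q\,\E|D_1|\le\E\Big(\sum_{j\le q}D_j^2\Big)^{1/2}\le C\,\E\big|S_n-\E[S_n|\mathcal G]\big|\le C\sqrt n.
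\]
Hence $\E|D_1|\le C\sqrt b$. Let $F$ be the set of values of $\E[S_b/b\,|\,s_0,s_b]$. It has at most $|\mathcal Y|^{2m}$ points. The sliding averages $a_t=(S_{t+b}-S_t)/b$ satisfy
\[
\E\dist(a_t,F)\le Cb^{-1/2},\qquad|a_{t+1}-a_t|\le2B/b.
\]
Let $\delta=b^{-1/4}$ and
\[
\chi(a)=\int_0^a\mathbf 1\{\dist(z,F)>\delta+2B/b\}\,dz.
\]
Then $|\chi(a)-a|\le C\delta$ for all $a$, and
\[
|\chi(a_{t+1})-\chi(a_t)|\le\frac{2B}b\,\mathbf 1\{\dist(a_t,F)>\delta\}.
\]
Sum over $0\le t<b$ and use Markov's inequality. This yields $\E|a_b-a_0|\le C\delta+Cb^{-1/2}/\delta\le Cb^{-1/4}$. Since $S_{2b}/(2b)=(a_0+a_b)/2$, we conclude that
\begin{equation}\label{eq:dyadic}
\E|S_b/b-S_{b'}/b'|\le Cb^{-1/4}\qquad\text{for }b'\in\{2b,2b+1\}.
\end{equation}

Fix an integer $r\ge1$. Starting from $n\ge r$, halve the length repeatedly, rounding down, until it reaches some $b\in[r,2r)$. The errors \eqref{eq:dyadic} are bounded by a geometric series, and $\E|S_n|/n\le Cn^{-1/2}$. Hence $\E|S_b|/b\le Cr^{-1/4}$. One value of $b$ occurs for infinitely many $n$, and for it the same bound holds under $\rho$. By Jensen's inequality within each class, $\sum_c\alpha_c|\langle\rho^c,x\rangle|\le Cr^{-1/4}$. Letting $r\to\infty$ completes the step.

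\emph{Step 2: the covariance of a block.} By Step 1 we can solve \eqref{eq:poisson} on each class. Put $g=0$ outside the classes. This gives a single $\xi$ for which \eqref{eq:poisson} holds for every convex combination of the $\rho^c$. For any distribution $\sigma$ on pairs, let
\[
\mathsf J(\sigma)=-\langle\sigma,\nabla^2f(\theta)\rangle,\qquad\mathsf K(\sigma)=\langle\sigma,\xi\xi^\top\rangle.
\]
We claim that under $\rho^c$, uniformly over the endpoints of positive probability,
\begin{equation}\label{eq:bridge}
b^{-1}\Cov(S_b\,|\,s_0,s_b)\to\mathsf K(\rho^c)\qquad(b\to\infty).
\end{equation}
Given $s_0$ alone, $S_b$ is a martingale plus a bounded term. So $\E[S_b|s_0]=O(1)$ and $b^{-1}\E[S_bS_b^\top|s_0]\to\mathsf K(\rho^c)$. Let $l=\lceil b^{1/4}\rceil$. Conditioning also on $s_b$ multiplies the law of the first $b-l$ steps by $\Pr(s_b|s_{b-l})/\Pr(s_b|s_0)$. This ratio tends to $1$ uniformly, since the cyclic classes of $s_0$, $s_{b-l}$ and $s_b$ are compatible. The last $l$ steps contribute $o(\sqrt b)$ to $S_b$. This proves \eqref{eq:bridge}.

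\emph{Step 3: conditional Gaussian approximation.} Let $c(s)$ be the class of $s$, chosen arbitrarily if $s$ is in no class. Let $\hat\rho_n$ be the empirical distribution of the first $n$ pairs. Fix $b$, and define the $\mathcal G$-measurable quantities
\[
\tilde\rho_n=\frac1q\sum_{j=0}^{q-1}\rho^{c(s_{jb})},\qquad\Sigma_n=\frac1n\sum_{j=1}^q\Cov(D_j|\mathcal G).
\]
The triangle inequality over the blocks, stationarity and the convergence of path probabilities give
\begin{equation}\label{eq:epsb}
\limsup_n\E\big[\|\hat\rho_n-\tilde\rho_n\|_1+\|\Sigma_n-\mathsf K(\tilde\rho_n)\|\big]\le\epsilon_b,
\end{equation}
where
\[
\epsilon_b=\E_\rho\big[\|\hat\rho_b-\rho^{c(s_0)}\|_1+\|b^{-1}\Cov(S_b|s_0,s_b)-\mathsf K(\rho^{c(s_0)})\|\big].
\]
By the ergodic theorem and \eqref{eq:bridge}, $\epsilon_b\to0$ as $b\to\infty$.

Given $\mathcal G$, we have $Z_n=z+n^{-1/2}\sum_{j\le q}D_j+O(b/\sqrt n)$ for a $\mathcal G$-measurable vector $z$. The summands $n^{-1/2}D_j$ are independent and centered, and their third absolute moments add up to $O(b^2/\sqrt n)$. Apply Lindeberg's replacement argument to a smoothing of the Lipschitz function $G_M(\cdot,J)$. It shows that replacing their sum by $\mathcal N(0,\Sigma_n)$ changes the conditional expectation of $G_M$ by $o(1)$, uniformly in $z$, $J$ and the endpoints. The function $z\mapsto\E\,G_M(z+\mathcal N(0,\Sigma),J)$ is convex and even, so it is smallest at $z=0$. Therefore
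\[
\E\,G_M(Z_n,\mathsf J(\tilde\rho_n))\ge\E\,\gamma_M(\mathsf J(\tilde\rho_n),\Sigma_n)-o(1).
\]
We also have $\hat J_n=\mathsf J(\hat\rho_n)+o(1)$ uniformly. Use \eqref{eq:epsb} and the continuity properties of $G_M$ and $\gamma_M$, and then let $b\to\infty$. This gives
\begin{equation}\label{eq:gauss}
\liminf_n\Big(\E\,G_M(Z_n,\hat J_n)-\E\,\gamma_M(\mathsf J(\hat\rho_n),\mathsf K(\hat\rho_n))\Big)\ge0.
\end{equation}

\emph{Step 4: conclusion.} Pass to a subsequence along which $\hat\rho_n$ converges in law to a random distribution $\sigma$. By \eqref{eq:epsb}, $\sigma$ is almost surely a convex combination of the $\rho^c$. Tameness gives
\[
\E\max_u\langle\sigma,f(u)-f(\theta)\rangle=\lim_n n^{-1}\E\max_uL_n(u)=0.
\]
Hence $\theta$ maximizes $\langle\sigma,f(\cdot)\rangle$ almost surely. Lemma \ref{lem:perturb} now shows that $\omega(\mathsf J(\sigma),\mathsf K(\sigma))\le W(\theta)$ almost surely. By \eqref{eq:gauss}, \eqref{eq:gamma} and monotone convergence, the left side of \eqref{eq:tame} is at least $-\E\log\omega(\mathsf J(\sigma),\mathsf K(\sigma))\ge-\log W(\theta)$.
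\end{IEEEproof}

\section{Upper Bound Proofs}\label{app:upper}

This appendix treats both settings together and uses only (A1) and (A2).

\begin{lem}\label{lem:usc}
The function $W$ is upper semicontinuous on $\Theta^\circ$.
\end{lem}
\begin{IEEEproof}
Let $\theta_j\to\theta\in\Theta^\circ$, $\theta_j\in\Pi(P_j)$ and $\omega_{P_j}(\theta_j)\to w>0$. We must show that $W(\theta)\ge w$. Since $\omega(J,K)\le\Lambda^{d/2}\exp(-\tr(K)/(2\Lambda))$ when $\|J\|\le\Lambda$, the traces of $K_j=K_{P_j}(\theta_j)$ are bounded.

Apply Lemma \ref{lem:fixed}, the central limit theorem and \eqref{eq:gamma} to each fixed source $P_j$. They provide increasing integers $n_j$ such that, under $P_j$,
\[
\E|Z_{n_j}|\le\sqrt{\tr K_j}+1,\qquad\E\max_uL_{n_j}(u)\le\frac{n_j}j,\qquad
\E\,G_j(Z_{n_j},\hat J_{n_j})\le-\log\omega_{P_j}(\theta_j)+\frac1j.
\]
This sequence is tame, and $G_M\le G_j$ for $M\le j$. Lemma \ref{lem:tame} gives $-\log W(\theta)\le-\log w$.
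\end{IEEEproof}

For $\eta>0$, let $\partial_\eta=\{\theta\in\Theta:\dist(\theta,\partial\Theta)\le\eta\}$. Then $\Vol(\partial_\eta)\to0$ as $\eta\to0$.

\begin{lem}\label{lem:net}
There is a constant $C_0$, independent of $\eta$, and there are sets $N_n\subset\Theta$ of at most $C_0n^{d/2}(\Vol(\partial_\eta)+o(1))$ points with the following property. If $P\in\Phi$ and $\theta\in\Pi(P)\cap\partial_\eta$, then $\E L_n(u)\ge-C_0$ for some $u\in N_n$.
\end{lem}
\begin{IEEEproof}
By a \emph{net} of a compact set $S\subset\R^d$ we mean a maximal $n^{-1/2}$-separated subset. Comparing volumes shows that it has at most $C_dn^{d/2}(\Vol(S)+o(1))$ points. Let $a=\E\nabla f_1(\theta)$. By (A1),
\[
\E L_n(u)\ge n\,a^\top(u-\theta)-\frac{n\Lambda}2|u-\theta|^2.
\]
We include in $N_n$ a net of $\partial_\eta$, which handles the case $a=0$. If $a\ne0$, then $\theta\in\partial\Theta$ and $a$ is an outer normal at $\theta$. For this case we add $o(n^{d/2})$ points.

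If $\Theta$ is a polytope, add a net of each proper face. The point $\theta$ lies in the relative interior of one of these faces, and $a^\top(u-\theta)=0$ on that face.

Otherwise $|a|$ is bounded over $\Phi$, by (A1) and (A2). Following \cite{Dud,BI}, take a net of the null set $\{z:\dist(z,\Theta)=1\}$, and add the nearest point of $\Theta$ to each net point. Put $v=a/|a|$. The point $\theta+v$ belongs to this set, and its nearest point in $\Theta$ is $\theta$. Choose a net point within $n^{-1/2}$ of it. Write that net point as $u+v'$, where $u$ is its nearest point in $\Theta$. The nearest-point map is $1$-Lipschitz, so $|u-\theta|\le n^{-1/2}$ and $|v-v'|\le2n^{-1/2}$. Since $v'$ is an outer normal at $u$,
\[
v^\top(\theta-u)\le(v-v')^\top(\theta-u)\le2/n.
\]
Hence $\E L_n(u)\ge-2|a|-\Lambda/2$.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of the upper bound in Theorems \ref{thm:main} and \ref{thm:markov}}]
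Fix $\eta>0$, and let $\Theta_\eta=\{\theta\in\Theta:\dist(\theta,\partial\Theta)\ge\eta\}$. By Lemma \ref{lem:usc}, the function $W\mathbf 1_{\Theta_\eta}$ is bounded and upper semicontinuous on $\Theta$. So there is a continuous $V>0$ on $\Theta$ with $V\ge W$ on $\Theta_\eta$ and $\int V\le\int W+\eta$. Define
\[
\nu_n(du)=\Big(\frac n{2\pi}\Big)^{d/2}V(u)\,du+e^{C_0}\sum_{u'\in N_n}\delta_{u'}(du),\qquad\pi_n=\frac{\nu_n}{\nu_n(\Theta)}.
\]
By \eqref{eq:R}, $R_n(P,\pi_n)=\log\nu_n(\Theta)-T_n(P)$, where $T_n(P)=\E\log\int e^{L_n}d\nu_n$. Moreover,
\[
\nu_n(\Theta)\le\Big(\frac n{2\pi}\Big)^{d/2}\Big(\int W+\eta+C\Vol(\partial_\eta)+o(1)\Big),
\]
with $C$ independent of $\eta$. Since $\eta$ is arbitrary, it suffices to show that $\liminf_n\inf_PT_n(P)\ge0$.

Suppose instead that $T_n(P_n)\le-\epsilon<0$ for infinitely many $n$, and pick $\theta_n\in\Pi(P_n)$. If $\theta_n\in\partial_\eta$, the atom provided by Lemma \ref{lem:net} gives $T_n(P_n)\ge0$. Hence $\theta_n\in\Theta_\eta$, and we may assume that $\theta_n\to\theta\in\Theta_\eta$.

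For fixed $M$ and large $n$, Taylor's theorem gives, for all $|h|\le M$,
\[
L_n(\theta_n+h/\sqrt n)\ge Z_n^\top h-\tfrac12h^\top\hat J_nh-M^3\bar H_n/\sqrt n.
\]
Restricting the integral in $T_n$ to these points, we obtain
\begin{equation}\label{eq:local}
T_n(P_n)\ge\log V(\theta)+\E\,G_M(Z_n,\hat J_n)-o(1).
\end{equation}
Together with \eqref{eq:G1}, this shows that $\E|Z_n|=O(1)$.

Next, let $\hat u$ maximize $L_n$. The set $\hat u+(\Theta-\hat u)/n$ lies in $\Theta$ and has volume $n^{-d}\Vol(\Theta)$. Since $|\nabla L_n|\le\sqrt n|Z_n|+Cn\bar H_n$, on this set $L_n\ge L_n(\hat u)-C(|Z_n|+\bar H_n)$. Therefore
\[
T_n(P_n)\ge\E\max_uL_n(u)-\frac d2\log n-C,
\]
and so $\E\max_uL_n(u)=O(\log n)$.

The sequence is thus tame. Along the subsequence of Lemma \ref{lem:tame}, inequality \eqref{eq:local} gives $\liminf_nT_n(P_n)\ge\log(V(\theta)/W(\theta))\ge0$. This is a contradiction.
\end{IEEEproof}

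\section{Lower Bound Proofs}\label{app:lower}

Fix a countable dense subset of the space of continuous functions on $\R^d$ that vanish at infinity. Let $\mathcal K$ be the family of positive functions of the form $e^{-|h|}(\varphi(h)+r)$, with $\varphi$ in this subset and $r$ rational. This family is countable. The next lemma shows that a prior with small worst-case regret must put enough mass near every interior point.

\begin{lem}\label{lem:kernel}
Under the assumptions of Theorem \ref{thm:main} or Theorem \ref{thm:markov}, let $\theta\in\Theta^\circ$ and $0<w<W(\theta)$. There are $k\in\mathcal K$ with $\int k\le(2\pi)^{d/2}/w$ and an integer $n_0$ such that, for all $n\ge n_0$ and all priors $\pi$,
\begin{equation}\label{eq:kernel}
e^{-\bar R_n(\pi)}\le\int k\big(\sqrt n(u-\theta)\big)\,\pi(du)+n^{-d}.
\end{equation}
\end{lem}
\begin{IEEEproof}
Take $P\in\Phi$ with $\theta\in\Pi(P)$ and $\omega_P(\theta)>w$. We may assume that $\Pi(P)=\{\theta\}$. In the Markov setting this follows from Lemma \ref{lem:perturb}. In the memoryless setting it follows from (A3). Indeed, if $\Phi$ is convex, we replace $P$ by $(1-\epsilon)P+\epsilon P_\theta$ for a small $\epsilon$. The only projection of this source is $\theta$, and its matrices $J$ and $K$ are affine in $\epsilon$.

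Write $J=J_P(\theta)$ and $K=K_P(\theta)$. Choose $\tau\in(0,1)$ so small that $A=(1-\tau)J$ satisfies
\begin{equation}\label{eq:tau}
a|A|^{-1/2}<\frac1w,\qquad\text{where }a=\exp\Big(\frac{1+\tau}2\tr(KA^{-1})\Big).
\end{equation}
Since the projection is unique, there are $\delta,c>0$ such that $\bar L(u)\le-\frac12(1-\frac\tau2)(u-\theta)^\top J(u-\theta)$ for $|u-\theta|\le\delta$, and $\bar L(u)\le-2c$ elsewhere. Let $\ell$ be the diameter of $\Theta$. Choose $\epsilon>0$ with $\epsilon I_d\preceq\frac\tau2J$ and $\epsilon(\ell+\ell^2/2)\le c$, and put
\[
\Delta_n=\frac{n\ell^2}2(U_n-\epsilon)^++n\ell\,(|Z_n|/\sqrt n-\epsilon)^+.
\]
By \eqref{eq:tails}, $\E\Delta_n\to0$. Write $h=\sqrt n(u-\theta)$. By \eqref{eq:taylor}, the quantity $L_n(u)-\Delta_n$ is at most $Z_n^\top h-\frac12h^\top Ah$ for $|u-\theta|\le\delta$, and at most $-cn$ elsewhere. Define
\[
\kappa(z,h)=\exp\Big(z^\top h-\frac12h^\top Ah-\frac{1+\tau}2z^\top A^{-1}z\Big).
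\]
For every $u\in\Theta$ we then have
\[
e^{L_n(u)}\le\exp\Big(\Delta_n+\frac{1+\tau}2Z_n^\top A^{-1}Z_n\Big)\big(\kappa(Z_n,h)+e^{-cn}\big).
\]
Integrate against $\pi$, take the expected logarithm, and apply Jensen's inequality to the last factor. By \eqref{eq:R},
\[
e^{-R_n(P,\pi)}\le\int k_n\big(\sqrt n(u-\theta)\big)\,\pi(du)+a_ne^{-cn},\qquad k_n(h)=a_n\E\,\kappa(Z_n,h),
\]
where $a_n\to a$ and $a_n$ does not depend on $\pi$.

The exponent of $\kappa$ is a negative definite quadratic form in $(z,h)$. So $e^{|h|}\kappa(z,h)$ is uniformly continuous and vanishes at infinity. By the central limit theorem, $e^{|h|}k_n(h)$ converges uniformly to $e^{|h|}k_\infty(h)$, where $k_\infty(h)=a\E\,\kappa(\mathcal N(0,K),h)$. Since $\int\kappa(z,h)\,dh\le(2\pi)^{d/2}|A|^{-1/2}$ for every $z$, \eqref{eq:tau} gives $\int k_\infty<(2\pi)^{d/2}/w$.

For a small $\epsilon'>0$, choose $k\in\mathcal K$ with $\epsilon'\le e^{|h|}(k-k_\infty)\le3\epsilon'$. Then $\int k\le(2\pi)^{d/2}/w$, and $k_n\le k$ for all large $n$. Since $\bar R_n(\pi)\ge R_n(P,\pi)$, this proves \eqref{eq:kernel}.
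\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of the remaining claims of Theorems \ref{thm:main} and \ref{thm:markov}}]
Let $\pi_n$ be any sequence of priors, and put
\[
\lambda_n=\Big(\frac n{2\pi}\Big)^{d/2}e^{-\bar R_n(\pi_n)}.
\]
Consider a subsequence along which $\pi_n$ converges weakly to some $\pi_\infty$, and a finite $\lambda\ge0$ with $\liminf\lambda_n\ge\lambda$ along it. Let $p$ be the density of the absolutely continuous part of $\pi_\infty$. We claim that
\begin{equation}\label{eq:dom}
p\ge\lambda W\quad\text{almost everywhere on }\Theta.
\end{equation}

For $k\in\mathcal K$ and $j\ge1$, let $E_{k,j}$ be the set of $\theta\in\Theta$ for which \eqref{eq:kernel} holds with $\pi=\pi_n$ for all $n\ge j$. This set is closed, because $k$ is bounded and continuous. Let $F\subseteq E_{k,j}$ be compact, and let $F^\delta$ be its closed $\delta$-neighborhood. Multiply \eqref{eq:kernel} by $n^{d/2}$ and integrate over $\theta\in F$. By Fubini's theorem,
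\[
(2\pi)^{d/2}\lambda_n\Vol(F)\le\pi_n(F^\delta)\int k+\int_{|h|>\delta\sqrt n}k+n^{-d/2}\Vol(F).
\]
Let $n\to\infty$ along the subsequence, and then let $\delta\to0$. The portmanteau theorem gives
\[
(2\pi)^{d/2}\lambda\Vol(F)\le\pi_\infty(F)\int k.
\]
Apply this to the compact subsets of $E_{k,j}$ that avoid a null set carrying the singular part of $\pi_\infty$. By inner regularity, $p\ge(2\pi)^{d/2}\lambda/\int k$ almost everywhere on $E_{k,j}$. There are countably many pairs $(k,j)$, so a single null set serves for all of them. For $\theta\in\Theta^\circ$ outside this null set, Lemma \ref{lem:kernel} gives $p(\theta)\ge\lambda w$ for every $w<W(\theta)$. This proves \eqref{eq:dom}.

Inequality \eqref{eq:anyprior} follows at once from \eqref{eq:dom}. Since $\Theta$ is compact, every subsequence of priors has a further subsequence that converges weakly. Integrating \eqref{eq:dom} therefore gives $\limsup\lambda_n\le1/\int W$ for every sequence of priors. This is the lower bound in \eqref{eq:main}.

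Finally, if $\pi_n$ is asymptotically minimax, then $\lambda_n\to1/\int W$ by \eqref{eq:main}. By \eqref{eq:dom}, every weak limit point dominates the probability measure with density $W/\int W$, and hence equals it.
\end{IEEEproof}

\section{Gaussian Location Model Proof}\label{app:glm}

\begin{IEEEproof}[\textbf{Proof of Theorem \ref{thm:glm}}]
For a polytope, apply Corollary \ref{cor:exp} with $v\equiv d$.

Now let $\theta$ be an exposed point of $\Theta$. This means that some vector $a$ satisfies $a^\top(u-\theta)<0$ for all $u\in\Theta\setminus\{\theta\}$. For $t\ge0$, the source $P_t=\mathcal N(\theta+ta,I_d)$ projects onto $\theta$. Under this source, for a standard normal vector $Z$,
\[
L_n(u)=(nta+\sqrt nZ)^\top(u-\theta)-\frac n2|u-\theta|^2.
\]
As $t\to\infty$, the integral $\int e^{L_n}d\pi$ decreases to $\pi(\{\theta\})$. By \eqref{eq:R} and monotone convergence, $\bar R_n(\pi)\ge-\log\pi(\{\theta\})$.

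By Straszewicz's theorem \cite[Theorem 18.6]{Roc}, the exposed points are dense in the extreme points. So a compact convex set that is not a polytope has infinitely many exposed points. Their masses under any prior have infimum zero, and hence $\bar R_n(\pi)=\infty$.
\end{IEEEproof}

\end{document}
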